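\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{No Way Back: A Short Proof That Breadth-First Contact Tracing Follows the Shortest Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contact tracer uncovers an outbreak one case at a time and revises the maximum-likelihood estimate of its source after each discovery. Tan, Yu, Chen and Poor showed that, under breadth-first tracing of a balanced regular tree, this estimate follows the shortest path from the index case to its final position. This paper gives a simpler proof, based on one observation: the estimate crosses an edge only after every case behind that edge has been traced. It therefore never crosses back. The proof needs no structural description of the tree, no identification of the final estimate and no closed formulas for subtree sizes, and it gives the exact time of every move. We also treat the two companion theorems of the same work, on depth-first tracing and on graph neural networks. The latter holds with zero error on trees but fails on some graphs with cycles.
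\end{abstract}

\section{Introduction}
Contact tracing has two tasks. Forward tracing enlarges the known part of an outbreak, and backward tracing infers from that part where the outbreak began. When the two run together, the suspected source, or \emph{superspreader}, moves as data arrive. One would like to know that each move is progress.

The main guarantee of this kind is Theorem~1 of the DeepTrace paper of Tan, Yu, Chen and Poor \cite{deeptrace}: on a balanced regular tree, breadth-first search (BFS) moves the estimate along a shortest path. In this paper, we prove that theorem by examining a single edge. The estimate follows the majority of the traced cases, and the far side of an edge can gain the majority only when the near side has \emph{run out of cases}. From then on, its majority is permanent.

\subsection{Related Works}
Shah and Zaman \cite{shah} formulated source detection as maximum-likelihood estimation and solved it on regular trees using rumor centrality. Their estimator is the classical tree centroid \cite{zelinka}. Jog and Loh \cite{jog} proved that the centroid eventually stops moving in several models of random growing trees, by following the sizes of two competing subtrees. Our Lemma~\ref{lem:move} is a standard fact of this kind. The coupling of source estimation with graph traversal is due to Chen, Yu, Tan and Poor \cite{chen}, and was developed in \cite{deeptrace}. For an overview, see \cite{survey}.

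The closest work is the proof in \cite{deeptrace}, which is the only proof of the BFS theorem that we have seen. It describes the epidemic network as a perfect tree with a partial extra level and identifies its root with the final estimate. It then shows that all rooted subtrees inherit the balance condition. Finally, it compares extremal subtree sizes, written as geometric sums, to exclude a move away from the root. We keep its idea of comparing the two sides of an edge. However, we compare them level by level, down to the depth that the tracer has currently reached, and this replaces all three steps.

Our treatment of depth-first search (DFS) uses the doubling idea of \cite{deeptrace}. For graph neural networks (GNNs), we use the ideas of injective aggregation and of the color-refinement barrier from \cite{xu,morris}, and the classical argument that color refinement identifies trees \cite{immerman}.

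\subsection{Main Contributions}
\begin{itemize}
\item We give a short proof of the BFS theorem (Theorem~\ref{thm:bfs}) for every degree $d\ge2$, every index case and every BFS order. The whole proof is in Appendices~\ref{app:bfs}--\ref{app:exhaust}. Its only outside ingredient is the counting formula \eqref{eq:ratio}.
\item The same proof gives the first detection time and the average error exactly (Corollary~\ref{cor:time}).
\item Separately, we prove the DFS theorem of \cite{deeptrace} without its auxiliary counting lemma. We also prove its GNN theorem for trees and give a counterexample for general graphs.
\end{itemize}

\section{Problem Formulation}
\subsection{Spreading Model and Likelihood}
An infection spreads by the Susceptible-Infectious model on an \emph{underlying network} $\GG$. The $N$ infected nodes induce the connected \emph{epidemic network} $\GG_N$. For a connected graph $H$, let $\Omega(H\mid v)$ be the set of \emph{permitted permutations}: the orderings $(v_1=v,v_2,\dots,v_n)$ of its nodes in which each node after the first has an earlier neighbor. The likelihood of a source $v$, given an induced subgraph $H$ of $\GG$, is
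\begin{equation}\label{eq:lik}
\PP(H\mid v)=\sum_{\sigma\in\Omega(H\mid v)}\ \prod_{i=1}^{n-1}\frac{\Phi_i}{\partial_i},
\end{equation}
where $\partial_i$ edges of $\GG$ leave $\{v_1,\dots,v_i\}$ and $\Phi_i$ of these end at $v_{i+1}$.

Deleting an edge $ab$ of a tree $H$ leaves two node sets $A\ni a$ and $B\ni b$, which we call the \emph{sides} of the edge. Shah and Zaman \cite{shah} showed that
\begin{equation}\label{eq:ratio}
\frac{|\Omega(H\mid b)|}{|\Omega(H\mid a)|}=\frac{|B|}{|A|}.
\end{equation}

\subsection{Forward and Backward Tracing on Regular Trees}
Until Section~\ref{sec:gnn}, $\GG$ is a regular tree of degree $d\geq2$. As in the likelihood computations of \cite{shah,deeptrace}, this means that every infected node has $d$ neighbors in $\GG$.

Starting from the \emph{index case} $s$, the tracer builds subtrees $\{s\}=G_1\subset\dots\subset G_N=\GG_N$, adding one node per stage. The estimate $v_n^*$ maximizes $\PP(G_n\mid v)$ over $v\in G_n$. We use the tie rule of \cite[Sec.~III-B]{deeptrace}: the estimate stays where it is for as long as it remains a maximizer. Its \emph{trajectory} is the sequence $v_1^*,\dots,v_N^*$ with consecutive repetitions deleted.

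Here $\Phi_i=1$ and $\partial_i=di-2(i-1)$, so the likelihood is proportional to $|\Omega(G_n\mid v)|$. Applying \eqref{eq:ratio} along the paths that start at $v$ gives the usual \emph{centroid rule}: $v$ is a maximizer if and only if every component of $G_n-v$ has at most $n/2$ nodes, and it is the only maximizer if every component has fewer.

From now on, $A\ni a$ and $B\ni b$ are the sides of an edge $ab$ in the whole of $\GG_N$. For a node set $X$, we write $X_n$ for the part of $X$ traced by stage $n$.

\begin{lemma}\label{lem:move}
If the estimate moves from $v_{n-1}^*=a$ to $v_n^*=b\ne a$, then $ab$ is an edge, the $n$th traced node lies in $B$, and $|B_n|=|A_n|+1$.
\end{lemma}

\section{The Trajectory under BFS and DFS}
\subsection{Tracing by Breadth-First Search}
The only property of BFS that we use is that nodes are traced in nondecreasing order of distance from $s$.

\begin{theorem}[{\cite[Theorem 1]{deeptrace}}]\label{thm:bfs}
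Let every non-leaf node of $\GG_N$ have $d$ neighbors in $\GG_N$. Suppose that some node $\overline v$ of $\GG_N$ satisfies
\begin{equation}\label{eq:balance}
|\dist(\overline v,x)-\dist(\overline v,x')|\le1
\end{equation}
for all leaves $x,x'$ of $\GG_N$. Then, under BFS, the trajectory of the estimate is the shortest path from $v_1^*=s$ to $v_N^*$.
\end{theorem}

Theorem~\ref{thm:bfs} follows at once from Lemma~\ref{lem:move} and the next lemma, which says that the side of the index case can be outnumbered only after it has been exhausted.

\begin{lemma}\label{lem:exhaust}
In the setting of Theorem~\ref{thm:bfs}, let $ab$ be an edge with $s\in A$. If $|B_n|>|A_n|$, then $A_n=A$.
\end{lemma}

The regularity of $\GG_N$ is assumed in \cite{deeptrace} in the sentence that introduces the theorem and in the first line of its proof, although the displayed statement mentions only that of $\GG$. It cannot be dropped. For example, let $d=3$ and let $\GG_N$ be the perfect binary tree with seven nodes, whose root $r$ satisfies \eqref{eq:balance} but has degree two. Trace $r$, its children $u$ and $w$, the children of $u$, and the children of $w$, in that order. The unique maximizers at stages $1$, $5$ and $7$ are $r$, $u$ and $r$. A tie rule is also needed. On a star traced from its center, arbitrary tie-breaking would let the estimate visit a leaf at stage $2$ and return at stage $3$.

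The two lemmas also determine both performance metrics of \cite{deeptrace}.

\begin{corollary}\label{cor:time}
In Theorem~\ref{thm:bfs}, let the trajectory be $u_0,\dots,u_k$, and let $\alpha_i$ be the size of the side of $u_{i-1}u_i$ that contains $s$. For $1\le i\le k$, the estimate reaches $u_i$ at stage $2\alpha_i+1$. The average error is
\[
\frac1N\sum_{n=1}^N\dist(v_n^*,v_N^*)=\frac2N\sum_{i=1}^k\alpha_i .
\]
\end{corollary}

For example, trace the $3$-regular ball of radius two from a leaf. Then $N=10$, $\alpha_1=1$ and $\alpha_2=3$. The final estimate first appears at stage $7$ and the average error is $0.8$, which are the values reported in \cite[Sec.~III-B]{deeptrace}.

\subsection{Tracing by Depth-First Search}
Under DFS the estimate may retrace its steps. A \emph{return to $v$} is a move to $v$ made when $v$ has already been the estimate at an earlier stage. Returns are the pairs of type $S_3$ in \cite{deeptrace}.

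\begin{theorem}[{\cite[Theorem 2]{deeptrace}}]\label{thm:dfs}
Let $\GG_N$ be any finite subtree of the regular tree $\GG$. Under DFS, the estimate returns to each node at most $\log_2N$ times.
\end{theorem}

The proof again looks at one edge. DFS traces the far side without interruption, so Lemma~\ref{lem:move} allows at most two crossings.

\section{Representing the Likelihood by a GNN}\label{sec:gnn}
This section is not needed for Theorem~\ref{thm:bfs}, and $\GG$ may now be any graph with finite degrees. The GNN of \cite{deeptrace} has layers
\begin{equation}\label{eq:gnn}
\begin{aligned}
\mathbf{m}_v^{(l)}&=\mathrm{LSTM}^{(l)}\big(\hh_u^{(l-1)}:uv\in E(\GG_N)\big),\\
\hh_v^{(l)}&=\max\big(0,\ \mathbf{W}^{(l)}[\hh_v^{(l-1)};\mathbf{m}_v^{(l)}]\big),
\end{aligned}
\end{equation}
where a long short-term memory unit (LSTM) reads the neighbors in some order. The widths are unrestricted. The input is $\hh_v^{(0)}=[1,\hat r(v),\check r(v)]^T$. Here $\hat r(v)$ is the infected fraction of the neighbors of $v$, and $\check r(v)$ is one plus the distance from $v$ to the uninfected nodes, scaled to have maximum $1$.

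Theorem~3 of \cite{deeptrace} asserts that, for a given $\GG_N$, at most $\operatorname{diam}(\GG_N)+1$ layers approximate all the likelihoods arbitrarily well. This assertion needs a restriction on $\GG_N$.

\begin{theorem}\label{thm:gnn}
(a) If $\GG_N$ is a tree and $L=\operatorname{diam}(\GG_N)+1$, then some parameters in \eqref{eq:gnn} give $\hh_v^{(L)}=\PP(\GG_N\mid v)$ for all $v$ and all reading orders.

(b) There are an epidemic network with ten nodes and an $\epsilon>0$ such that every model \eqref{eq:gnn}, of any depth, has error at least $\epsilon$ at some node.
\end{theorem}

As in \cite{deeptrace}, the parameters may depend on the given network. Part (a) is therefore a statement about representation, and says nothing about training or generalization.

\section{Conclusion}
Under breadth-first tracing of a balanced regular tree, the estimate leaves only fully traced cases behind it. This one fact gives both the shortest-path theorem and the time of every move. Balance and the regularity of $\GG_N$ enter only through Lemma~\ref{lem:exhaust}, so the same conclusions hold for any other subtree of $\GG$ that satisfies the conclusion of that lemma.

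\appendices

\section{Proof of Theorem~\ref{thm:bfs}}\label{app:bfs}
By Lemma~\ref{lem:move}, the trajectory is a walk in $\GG_N$ starting at $s$. Suppose it first crosses an edge at stage $n$, from $a$ to $b$. Then $s\in A$ and $|B_n|>|A_n|$, so $A_n=A$ by Lemma~\ref{lem:exhaust}. By Lemma~\ref{lem:move}, crossing back would require a newly traced node in $A$, and none is left. Thus the walk repeats no edge. In a tree, such a walk is the shortest path between its ends. \done

\section{Proof of Lemma~\ref{lem:move}}
The node $a$ is a maximizer at stage $n-1$ but not at stage $n$. By the centroid rule, some edge $ac$ has a side $C\ni c$ with
\[
|C_{n-1}|\le\frac{n-1}2\qquad\text{and}\qquad |C_n|\ge\frac{n+1}2 .
\]
Only one node was added, so it lies in $C$ and both bounds are equalities. Every component of $G_n-c$ then has at most $(n-1)/2$ nodes. Hence $c$ is the only maximizer, and $c=b$. \done

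\section{Proof of Lemma~\ref{lem:exhaust}}\label{app:exhaust}
Let $y$ be a node of $B_n$ farthest from $b$, and put $h=\dist(b,y)$. Since $\dist(s,y)=\dist(s,a)+h+1$, BFS has already traced every node within distance $h$ of $a$. We show that this includes all of $A$.

Some leaf $x$ of $\GG_N$ lies in $A$ and has $\dist(a,x)\le h-1$. Otherwise, for each $0\le j\le h$, the set $A_n$ would have exactly $(d-1)^j$ nodes at distance $j$ from $a$. The set $B_n$ has at most that many at distance $j$ from $b$, so we would get $|A_n|\ge|B_n|$.

A node farthest from $\overline v$ is a leaf, so \eqref{eq:balance} gives
\begin{equation}\label{eq:star}
\dist(\overline v,z)\le\dist(\overline v,x)+1\quad\text{for all }z\in\GG_N.
\end{equation}
If $\overline v$ were in $A$, we would have
\[
\dist(\overline v,y)=\dist(\overline v,a)+h+1\ge\dist(\overline v,x)+2,
\]
contrary to \eqref{eq:star}. So $\overline v\in B$, and all paths from $\overline v$ into $A$ pass through $a$. Subtracting $\dist(\overline v,a)$ from \eqref{eq:star} gives $\dist(a,z)\le\dist(a,x)+1\le h$ for all $z\in A$. \done

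\section{Proof of Corollary~\ref{cor:time}}
When the estimate crosses $u_{i-1}u_i$, the two lemmas give $|A_n|=\alpha_i$ and $|B_n|=\alpha_i+1$, so $n=2\alpha_i+1$. This edge therefore separates $v_n^*$ from $v_N^*$ at exactly $2\alpha_i$ stages. Sum over $i$. \done

\section{Proof of Theorem~\ref{thm:dfs}}
Root $\GG_N$ at $s$. DFS traces the subtree below any edge in consecutive stages. By Lemma~\ref{lem:move}, a crossing always goes to the side of the newest node. Hence each edge is crossed at most twice, first downward and then upward. In particular, an estimate that leaves $v$ for its parent never returns to $v$.

Thus $k$ returns to $v$ require $k$ departures from $v$ into distinct child subtrees $B^1,\dots,B^k$, at stages $n_1<\dots<n_k$. Put $n_0=1$. The node traced at stage $n_j$ lies in $B^j$, and the one traced at stage $n_{j-1}$ does not. Since $B^j$ is traced consecutively, it is disjoint from $G_{n_{j-1}}$. It also contains more than half of $G_{n_j}$, so $n_j>2n_{j-1}$. Therefore $N\ge n_k\ge2^k$. \done

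\section{Proof of Theorem~\ref{thm:gnn}}
(a) If $N=1$, output the constant feature. Otherwise let $D=\operatorname{diam}(\GG_N)\ge1$.

We first note that finitely many distinct vectors can be made linearly independent by an affine map followed by either $\max(0,\cdot)$ or $\tanh$. Project them linearly to distinct numbers $p_1<\dots<p_m$, and choose $\theta_1<p_1<\theta_2<\dots<\theta_m<p_m$. The matrix $[\max(0,p_i-\theta_j)]$ is triangular with positive diagonal. As $\lambda\to\infty$, the matrix $[\tanh(\lambda(p_i-\theta_j))]$ tends to the invertible matrix with entries $1$ for $j\le i$ and $-1$ for $j>i$.

We construct layers $1,\dots,D$ in turn, keeping a constant coordinate $1$ to supply biases. Only finitely many states can enter a layer, over all nodes and reading orders. Set the recurrent weights and initial state of the LSTM to zero and all its gates to $1/2$. On input $x_1,\dots,x_k$, it then outputs
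\[
\tfrac12\tanh\Big(\sum_{t=1}^k2^{-(k-t+1)}g(x_t)\Big),\quad g(x)=\tanh(Ux+\beta).
\]
Choose $U,\beta$ so that the images under $g$ of the possible states are linearly independent. By uniqueness of finite binary expansions, the output determines the input list. Next choose $\mathbf W^{(l)}$ to send the possible vectors $[\hh_v^{(l-1)};\mathbf m_v^{(l)}]$ to linearly independent states. Then $\hh_v^{(l)}$ determines $\hh_v^{(l-1)}$ and the list of the neighbors' previous states.

For an edge $ab$, the pair $(\hh_a^{(l)},\hh_b^{(l)})$ determines the side of $b$ down to depth $l$, as a rooted tree with features. This is clear for $l=0$. For $l\geq1$, recover the list of previous states of the neighbors of $b$, delete one copy of $\hh_a^{(l-1)}$, and apply induction to $\hh_b^{(l-1)}$ paired with each remaining entry.

It follows that $\hh_v^{(D)}$ determines all of $\GG_N$ rooted at $v$, with its features. The degree of a node $u$ in $\GG$ is its degree in $\GG_N$ divided by $\hat r(u)$. So, by \eqref{eq:lik}, $\PP(\GG_N\mid v)$ is a function of $\hh_v^{(D)}$. The distinct possible states are linearly independent, so this function extends to a linear map. Use that map as layer $D+1$, with zero weight on the LSTM output. The activation changes nothing, because likelihoods are nonnegative.

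(b) Take two copies of $K_4$, subdivide one edge in each, and join the two new nodes $a$ and $b$ by an edge. Let this $3$-regular graph be $\GG_{10}$, and form $\GG$ by attaching $M$ uninfected leaves to each node. All ten nodes have the same features and three infected neighbors. By induction on the layer, they all have the same state, whatever the parameters and reading orders.

In \eqref{eq:lik} we have $\partial_i=iM+O(1)$. The product $\prod_i\Phi_i$ counts the ways to choose an earlier neighbor for each node after the first. These choices are exactly the spanning trees $\tau$ of $\GG_{10}$ for which $\sigma$ is permitted. Hence
\[
\lim_{M\to\infty}9!\,M^9\,\PP(\GG_{10}\mid v)=\sum_\tau|\Omega(\tau\mid v)|.
\]
Every $\tau$ contains $ab$, with five nodes on each side. Fix $v\ne a$ on the side of $a$. Each step of the path from $a$ to $v$ in $\tau$ enters a side with at most four nodes, so \eqref{eq:ratio} gives $|\Omega(\tau\mid v)|<|\Omega(\tau\mid a)|$. For large $M$, the likelihoods of $v$ and $a$ therefore differ. Take $\epsilon$ to be half their difference. \done

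\begin{thebibliography}{9}
\bibitem{deeptrace} C.~W. Tan, P.-D. Yu, S.~Chen, and H.~V. Poor, ``DeepTrace: Learning to optimize contact tracing in epidemic networks with graph neural networks,'' arXiv:2211.00880, 2022. Numbering refers to the revised version.
\bibitem{shah} D.~Shah and T.~Zaman, ``Rumors in a network: Who's the culprit?'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp.~5163--5181, 2011.
\bibitem{zelinka} B.~Zelinka, ``Medians and peripherians of trees,'' \emph{Arch. Math. (Brno)}, vol.~4, no.~2, pp.~87--95, 1968.
\bibitem{jog} V.~Jog and P.-L. Loh, ``Persistence of centrality in random growing trees,'' arXiv:1511.01975, 2015.
\bibitem{chen} S.~Chen, P.-D. Yu, C.~W. Tan, and H.~V. Poor, ``Identifying the superspreader in proactive backward contact tracing by deep learning,'' in \emph{Proc. Conf. Information Sciences and Systems (CISS)}, 2022.
\bibitem{survey} C.~W. Tan and P.-D. Yu, ``Contagion source detection in epidemic and infodemic outbreaks: Mathematical analysis and network algorithms,'' arXiv:2307.04061, 2023.
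\bibitem{xu} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka, ``How powerful are graph neural networks?'' in \emph{Proc. ICLR}, 2019.
\bibitem{morris} C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe, ``Weisfeiler and Leman go neural: Higher-order graph neural networks,'' in \emph{Proc. AAAI}, 2019.
\bibitem{immerman} N.~Immerman and E.~Lander, ``Describing graphs: A first-order approach to graph canonization,'' in \emph{Complexity Theory Retrospective}. Springer, 1990, pp.~59--81.
\end{thebibliography}

\end{document}
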